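# STAR SEARCH: THE RUNNING ORDER AND THE RAUZY GASKET

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A particle is hidden on a star of $k$ segments according to a known distribution, and is to be found in least expected time. We ask in what order an optimal plan visits the directions, assuming that the mass within distance $s$ of the $i$th endpoint is $s^{\alpha_i+o(1)}$ with $1<\alpha_i<\infty$. For given exponents, the orders that can occur are characterized up to finitely many initial steps. For three directions, an eventually periodic order is optimal for some distribution with these exponents if and only if the Arnoux–Rauzy algorithm terminates on the numbers $\ln(\alpha_i/(\alpha_i-1))$. When it does not terminate, every optimal plan visits the directions with explicit frequencies that depend on the exponents alone. We also give polynomial densities, of degrees one, two and three, for which every optimal plan visits the third direction with frequency $\ln 3/\ln 16$.

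## 1. Introduction

A searcher stands at the common origin of $k$ segments, one of which holds a particle. The distribution of the particle is known. The searcher makes round trips from the origin at unit speed and wishes to minimize the expected time until the particle is reached. A plan must say how far each trip goes and which direction it takes. On the line the second question is trivial, since the two directions alternate. On a star the sequence of directions, which we call the **itinerary**, is part of the problem.

Kella [18] studied two kinds of itinerary. For bounded support he gave conditions under which it is optimal to visit each direction once. For symmetric distributions he conjectured that cyclic plans with nondecreasing steps suffice, and he noted that this fails without symmetry. We ask what takes the place of these patterns when the distribution is asymmetric and the search never ends. In particular, must an optimal searcher eventually settle into some periodic routine?

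We answer this for bounded stars on which the mass within distance $s$ of the $i$th endpoint is $s^{\alpha_i+o(1)}$, with $1<\alpha_i<\infty$. This covers all densities that vanish like a power at every endpoint. Put $a_i=\ln(\alpha_i/(\alpha_i-1))$. In Section 3 we characterize, up to finitely many initial terms, the itineraries that are optimal for some distribution with given exponents. They are the sequences whose terms can be given nonnegative weights so that the total weight between successive occurrences of $i$ tends to $a_i$.

Section 4 treats three directions. The exponents for which periodicity is impossible turn out to form a fractal: in the coordinates $a_i$, it is the cone over the Rauzy gasket with countably many segments removed. For these exponents we find the frequency with which each direction is visited. In Section 5 we show that aperiodicity also occurs outside this set, for densities proportional to $1-t$, $(1-t)^2$ and $(1-t)^3$, when the first direction is sufficiently likely.

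The linear search problem is due to Bellman [11] and Beck [8]. Beck and Beck [10] showed that an optimal search for the triangular distribution never reaches the endpoints, and Baston and Beck [7] studied when the search terminates. Baryshnikov and Zharnitsky [6] treated the recursion for the turning points as a dynamical system. The closest analytic result to ours is due to Heinonen [16]. For symmetric densities on an interval with endpoint exponent $\alpha$, he showed that the logarithm of the distance to the endpoint grows in magnitude like $(\alpha/(\alpha-1))^n$. In none of these papers is there an itinerary to choose.

On the star, cyclic plans solve the minimax problem (Gal [14]) and its randomized version (Kao, Ma, Sipser and Yin [17]). Ma and Yin [19] give a detailed proof that they are optimal for the symmetric power law used in [17]. Alpern and Lidbetter [1] study the optimality of depth-first plans on trees. The subtractive algorithm of Section 4 comes from Arnoux and Rauzy [2]; see [3] and [12] for the gasket and for other systems that it governs. Aperiodic visiting orders are also known for servers that follow a prescribed switching rule (Fernandes and Pires [13]). We know of no earlier description of the infinite itineraries that minimize expected search time on an asymmetric star.

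## 2. Preliminaries

Let $K=\{1,\dots,k\}$, $k\ge2$. The location $(D,I)$ of the particle has distribution $\mu$ on $(0,\infty)\times K$. We assume that $\mu$ has bounded support and gives positive mass to every direction. Let $b_i$ be the largest point of the support in direction $i$, and set

$$B=\sum_{i\in K}b_i,\qquad H_i(s)=\mu[(b_i-s,\infty)\times\{i\}]\quad(0\le s\le b_i). \tag{2.1}$$

A **plan** is a finite or infinite sequence of steps $(t_n,i_n)$, with $0<t_n\le b_{i_n}$, which finds the particle with probability one. Step $n$ is a round trip to distance $t_n$ in direction $i_n$. Steps are numbered from 1. As in Beck [9], we also allow plans with no first step, provided that $\sum_{n\le0}t_n<\infty$. The itinerary is $(i_n)_{n\ge1}$.

Let $W_n$ be the probability that the particle has not been found after step $n$. A plan ends as soon as $W_n=0$. Write

$$q_n=W_{n-1}-W_n,\qquad s_n=b_{i_n}-t_n,\qquad w_n=H_{i_n}(s_n). \tag{2.2}$$

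The expected search time is $ED+2\sum_n t_nW_n$. We call $\sum_n t_nW_n$ the **cost**, and a plan of least cost **optimal**.

A step with $q_n=0$ can be deleted at a strict gain. When there are no such steps, so can the first of two consecutive steps in the same direction. Thus in an optimal plan $q_n>0$ and $i_{n+1}\ne i_n$, and $w_n$ is the mass left in direction $i_n$ after step $n$.

A **sweep** consists of the steps $(b_1,1),\dots,(b_k,k)$. If it begins when mass $W$ is left, it costs at most $BW$.

Our necessary conditions hold for every optimal plan. The following lemma supplies such plans for all the distributions that we construct.

**LEMMA 2.1:** *If $\mu[(0,t]\times K]\le ct$ for some $c$ and all $t>0$, then an optimal plan exists.*

*Proof:* Let $C^*$ be the infimum of the cost. Replacing all steps after the $N$th by a sweep adds at most $BW_N$ to the cost, and leaves a plan of finite total length. If this plan has no first step, deleting the steps before $-N'$ adds an amount that tends to zero as $N'\to\infty$. Hence $C^*$ is also the infimum over finite plans.

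For a fixed itinerary, each $W_n$ is a lower semicontinuous function of the step lengths. Allowing steps of length zero, compactness gives a best plan $\varphi^N$ among those with at most $N$ steps, $N\ge k$. Discard its steps of length zero. If steps $n<m$ of $\varphi^N$ have the same direction, deleting step $n$ saves $t_nW_n$ and adds at most $q_n(t_{n+1}+\dots+t_{m-1})$, where $q_n\le ct_n$. Among any $k+1$ steps two have the same direction, so

$$t_n+\dots+t_{n+k}\ge W_{n+k}/c\qquad(n\ge1), \tag{2.3}$$

where $t_n=W_n=0$ beyond the end of the plan.

Choose a subsequence of the $\varphi^N$ along which every $i_n$, $t_n$ and $W_n$ converges, and denote the limits by bars. By Fatou's lemma $\sum\bar t_n\bar W_n\le C^*$. Then (2.3) gives $\sum\bar W_{n+k}^2\le c(k+1)C^*$, so $\bar W_n\to0$. By semicontinuity, the steps $(\bar t_n,\bar i_n)$ leave mass at most $\bar W_n$ after step $n$. Those of positive length therefore form an optimal plan. ∎

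## 3. A Characterization of Optimal Itineraries

*Definition 3.1:* The distribution $\mu$ has **exponents** $\alpha=(\alpha_1,\dots,\alpha_k)\in(1,\infty)^k$ if

$$\lim_{s\downarrow0}\frac{\ln H_i(s)}{\ln s}=\alpha_i\qquad(i\in K). \tag{3.1}$$

Throughout, $a=(a_1,\dots,a_k)$ is given by $a_i=\ln(\alpha_i/(\alpha_i-1))$. Every positive vector $a$ arises in this way.

*Definition 3.2:* Let $(i_n)_{n\ge1}$ be a sequence in which every element of $K$ occurs infinitely often, and let $n^+$ be the least $m>n$ with $i_m=i_n$. The sequence is **$a$-admissible** if there are weights $g_n\ge0$ such that

$$\lim_{n\to\infty}\Big(\sum_{n<m<n^+}g_m-a_{i_n}\Big)=0. \tag{3.2}$$

**THEOREM 3.1:** *Let $k\ge2$ and $\alpha\in(1,\infty)^k$.*

(i) *If $\mu$ has exponents $\alpha$, then every optimal plan is infinite and never reaches an endpoint. Its itinerary is $a$-admissible, with weights*

$$g_n=\ln\ln(1/W_n)-\ln\ln(1/W_{n-1})\qquad(n\ge2). \tag{3.3}$$

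(ii) *For every $a$-admissible sequence there is an absolutely continuous $\mu$ on $[1,2]\times K$, with exponents $\alpha$, such that the sequence, with a finite initial segment removed, is the itinerary of every optimal plan.*

We first record some consequences of (3.2). Put $a_*=\min_i a_i$. For large $n$ the sum in (3.2) is not empty, so $i_{n+1}\neq i_n$ and $g_{n+1}\le a_{i_n}+o(1)$. Thus the weights are bounded. Among any $k+1$ terms two are equal, so $g_n+\dots+g_{n+k}\ge a_*/2$ for large $n$. It follows that $n^+-n$ is bounded.

Both parts of the theorem rest on the next lemma. Let $\psi(w)=w(1+\ln(1/w))$, which is increasing on $(0,1]$.

**LEMMA 3.1:** *Every step $n$ of an optimal plan satisfies the following, with $i=i_n$:*

(a) *$q_n/t_n\ge q_{n+1}/t_{n+1}$, if step $n+1$ exists;*

(b) *$q_n\ge t_nW_{n-1}/(6B)$;*

(c) *$b_iw_n\le s_nW_n$;*

(d) *$(s-s_n)W_n\le5B\,\psi(H_i(s))$ for $s_n<s<b_i$.*

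*This remains true if $\mu$ has total mass less than one, with $W_n$ denoting the mass left.*

*Proof:* Interchanging steps $n$ and $n+1$ changes the cost by $t_{n+1}q_n-t_nq_{n+1}$. This standard argument gives (a).

Replacing steps $n,n+1,\dots$ by a sweep cannot lower the cost, so $\sum_{m\ge n}t_mW_m\le BW_{n-1}$. Let $N\ge n$ be the first index with $W_N\le W_{n-1}/2$. Then $t_n+\dots+t_{N-1}\le2B$, and hence

$$t_n+\dots+t_N\le3B. \tag{3.4}$$

By (a), $W_{n-1}/2\le q_n+\dots+q_N\le3Bq_n/t_n$, which is (b).

Extending step $n$ to the endpoint replaces the term $t_nW_n$ by $b_i(W_n-w_n)$ and increases no other term. Hence $t_nW_n\le b_i(W_n-w_n)$, which is (c).

For (d), put $w=H_i(s)$, and now let $N\ge n$ be the first index with $W_N\le w$. Repeated use of (3.4) gives

$$t_n+\dots+t_N\le3B\,(1+\log_2(1/w)).$$

Shorten step $n$ to $b_i-s$, keep steps $n+1,\dots,N$, and finish with a sweep. Each of $W_n,\dots,W_N$ grows by at most $w$, and the sweep costs at most $2Bw$. Optimality therefore implies

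$$0\le-(s-s_n)W_n+w(t_n+\dots+t_N)+2Bw.$$

Since $3/\ln2<5$, this gives (d). ∎

*Proof of Theorem 3.1(i):* Suppose that some step reaches an endpoint, and let $n$ be the first such step. Then $W_n>0$, because $k\ge2$. Lemma 3.1(d) gives $sW_n\le s^{\alpha_{i_n}+o(1)}$ as $s\downarrow0$, which is impossible. Thus $s_n>0$ for all $n$, and the plan is infinite. Since $W_n\to0$, every direction is visited infinitely often and $s_n\to0$.

Let $n\to\infty$ through the steps in a fixed direction $i$. By (3.1), $w_n=s_n^{\alpha_i+o(1)}$. Part (c) of the lemma bounds $W_n$ from below, and part (d) with $s=2s_n$ bounds it from above. Together they give

$$W_n=s_n^{\alpha_i-1+o(1)}. \tag{3.5}$$

The mass $w_n$ stays in direction $i$ until step $n^+$. By (b),

$$w_n\le W_{n^+-1}\le6Bq_{n^+}/t_{n^+}\le6Bw_n/t_{n^+}.$$

As $t_{n^+}\to b_i$, we get $W_{n^+-1}=s_n^{\alpha_i+o(1)}$. The weights (3.3) are nonnegative, and

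$$\sum_{n<m<n^+}g_m=\ln\frac{\ln W_{n^+-1}}{\ln W_n}\longrightarrow\ln\frac{\alpha_i}{\alpha_i-1}=a_i .\qquad∎$$

*Proof of Theorem 3.1(ii):* We put a kink in $H_i$ near each intended turning point. The kinks will be strong enough to force the turns and too weak to affect the exponents.

Replace $g_n$ by $g_n+1/n$. This preserves (3.2), since $n^+-n$ is bounded. Put $d_n=\sum_{n<m<n^+}g_m$. After removing an initial segment and renumbering, we may assume that for some $\delta>0$ and all $n\ge1$,

$$g_n\ge\frac{\delta}{n},\qquad d_n\ge\frac{a_*}2,\qquad e^{d_n}\,\frac{e^{d_{n^+}}-1}{e^{d_n}-1}\ge e^{a_*/2}. \tag{3.6}$$

In particular $i_{n+1}\neq i_n$ for all $n$. For a large constant $A$ define

$$L_n=e^{A+g_1+\dots+g_{n-1}},\qquad z_n=e^{-L_n},\qquad \sigma_n=\frac{z_{n^+}}{z_{n+1}},\qquad\lambda_n=e^{2An^2},$$

and let $\ell_n=\ln(1/\sigma_n)=L_{n+1}(e^{d_n}-1)$. The partial sums of the weights grow linearly, and (3.6) gives $\ell_{n^+}\ge e^{a_*/2}\ell_n$. Hence there are $\gamma,\Gamma>0$, independent of $A$ and $n$, with

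$$\min\{L_{n+1}-L_n,\ \ell_n,\ \ell_{n^+}-\ell_n\}\ge\gamma e^{A+\gamma n},\qquad L_{n^+}\le e^{A+\Gamma n}.$$

Also $\lambda_n/\lambda_{n-1}\ge e^{2An}$. We may therefore fix $A$ so large that $kz_1\le1$ and, for all $n\ge1$,

$$z_{n+1}\le z_n/\lambda_n^2,\qquad\sigma_n<1/2,\qquad\sigma_{n^+}<\sigma_n/4, \tag{3.7}$$

$$\lambda_n/\lambda_{n-1}>40k\,(1+L_{n^+}+\ln\lambda_n). \tag{3.8}$$

Define $R_i$ on $(0,1]$ as follows. Set $R_i(1)=1$ and, for every $n$ with $i_n=i$,

$$R_i(\sigma_n/2)=R_i(\sigma_n)=z_{n+1}/\lambda_n,\qquad R_i(2\sigma_n)=z_{n+1}\lambda_n. \tag{3.9}$$

Between these nodes let $\ln R_i$ be an affine function of $\ln s$. By (3.7), $R_i$ is well defined and nondecreasing. Take $b_i=2$ and

$$H_i(s)=\min\{z_\nu,\ sR_i(s)\}\quad(0<s\le1),\qquad H_i(s)=z_\nu\quad(1\le s\le2), \tag{3.10}$$

where $\nu$ is the first index with $i_\nu=i$. This defines an absolutely continuous measure on $[1,2]\times K$ of total mass at most one. Normalizing it changes neither its exponents nor its optimal plans, so we work with it as it stands.

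At the nodes (3.9) we have $\ln(1/s)=\ell_n+O(1)$ and $\ln(1/R_i(s))=L_{n+1}+O(n^2)$. The ratio of the second to the first tends to $1/(e^{a_i}-1)=\alpha_i-1$. Between adjacent nodes this ratio is monotone. Hence (3.1) holds.

Consider any optimal plan. Its steps have length greater than 1, so it has a first step. We prove the following by induction on $n$.

*The first $n-1$ steps have directions $i_1,\dots,i_{n-1}$. The mass they leave in each direction $j$ is within a factor $2\lambda_{n-1}$ of $z_\nu$, where $\nu\ge n$ is the least index with $i_\nu=j$.*

This holds for $n=1$. Assume it for $n$, put $i=i_n$, and let $V$ be the total mass left in the directions other than $i$. By (3.7) and (3.8),

$$\frac{z_{n+1}}{2\lambda_{n-1}}\le V\le2k\lambda_{n-1}z_{n+1}<\lambda_nz_{n+1}\le\frac{z_n}{\lambda_n}. \tag{3.11}$$

Here $B=2k$, so Lemma 3.1(b) gives $q_n\ge z_n/(24k\lambda_{n-1})>V$. Step $n$ must therefore have direction $i$.

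Suppose that $s_n<\sigma_n/2$. Lemma 3.1(d), with $s=\sigma_n$ and $W_n\ge V$, gives

$$\frac{z_{n^+}}{4\lambda_{n-1}}\le10k\,\psi\Big(\frac{z_{n^+}}{\lambda_n}\Big),$$

contrary to (3.8). Thus $s_n\ge\sigma_n/2$. Since $q_n>0$, (3.10) gives $w_n=s_nR_i(s_n)$. By Lemma 3.1(c), $2w_n\le s_n(V+w_n)$, so $w_n\le s_nV$. Hence $R_i(s_n)\le V<R_i(2\sigma_n)$, and $s_n<2\sigma_n$. Now (3.9) shows that $w_n$ is within a factor $2\lambda_n$ of $\sigma_nz_{n+1}=z_{n^+}$. The other directions are unchanged, and the induction is complete. ∎

*Remarks and Special Cases:*

1. Condition (3.2) has a queueing interpretation. Let $k$ customers share $k-1$ servers, customer $i$ having the fixed service time $a_i$. A customer who finishes gives the server to the one who is waiting, and waits in turn. If $i_n$ is the $n$th customer to wait and $g_n$ is the length of the wait, then the sum in (3.2) equals $a_{i_n}$. An optimal search imitates this queue, with errors tending to zero, on the clock $\ln\ln(1/W_n)$.

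2. Some distribution with exponents $\alpha$ has an optimal plan that eventually repeats a permutation of $K$ if and only if
$$(k-1)\max_i a_i\le a_1+\dots+a_k. \tag{3.12}$$
To see this, put $S=(a_1+\dots+a_k)/(k-1)$. Under (3.12), the weights $g_n=S-a_{i_n}$ make a cyclic sequence admissible. Conversely, for an admissible cyclic sequence, average the weights of each letter and take a subsequential limit. This gives $\bar g_i\ge0$ with $\sum_{j\ne i}\bar g_j=a_i$, so $\bar g_i=S-a_i$. For example, with exponents $(2,4,4)$ no optimal plan is eventually cyclic, whatever the lengths and probabilities of the directions.

3. Every sufficiently large index occurs in exactly $k-1$ of the sums in (3.2). With (3.3) and (3.5), this shows that every optimal plan in Theorem 3.1(i) satisfies
$$\ln\ln(1/s_n)=\frac{a_{i_1}+\dots+a_{i_n}}{k-1}+o(n).$$
For symmetric densities on the line, a sharper form is proved in [16] under stronger regularity assumptions.

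## 4. Three Directions and the Rauzy Gasket

Let $k=3$. If one coordinate of a positive vector strictly exceeds the sum of the other two, the **Arnoux–Rauzy algorithm** [2] subtracts that sum from it. Otherwise the algorithm terminates. Let $\mathcal R$ be the set of positive vectors on which it never terminates. The section of $\mathcal R$ by the plane $a_1+a_2+a_3=1$ is the Rauzy gasket [3] with countably many segments removed. Its Hausdorff dimension lies strictly between 1 and 2 ([5], [15]).

**THEOREM 4.1:** *Let $k=3$ and $\alpha\in(1,\infty)^3$.*

(i) *Suppose that $a\in\mathcal R$. For every $\mu$ with exponents $\alpha$, every optimal plan satisfies*

$$\lim_{N\to\infty}\frac{\#\{1\le n\le N: i_n=i\}}{N}=\frac12\Big(1-\frac{a_i}{a_1+a_2+a_3}\Big)\qquad(i=1,2,3), \tag{4.1}$$

*and its itinerary is not eventually periodic.*

(ii) *Suppose that $a\notin\mathcal R$. Then there is a $\mu$ with exponents $\alpha$ for which optimal plans exist and all have a periodic itinerary.*

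For the proof we consider finite words over $\{1,2,3\}$ in which adjacent letters differ. An **$i$-gap** is a maximal nonempty block of letters other than $i$. It is **closed** if it has an $i$ on both sides. For a nonnegative vector $a$, a word is **$a$-exact** if its letters can be given nonnegative weights so that, for each $i$, every $i$-gap has weight at most $a_i$, with equality if the gap is closed. The same definition applies to circular words containing all three letters, in which every gap is closed.

A block of an $a$-exact word is $a$-exact. Every block that occurs infinitely often in an $a$-admissible sequence is also $a$-exact, as one sees by taking a subsequential limit of its weights.

We need two lemmas. The first carries out the algorithm on words.

**LEMMA 4.1:** *Let $a$ be positive with $a_1\ge a_2+a_3$, and put $a'=(a_1-a_2-a_3,a_2,a_3)$.*

(a) *Let $\omega$ be an $a$-exact word that begins and ends with 1. Suppose that every 1-gap has at least three letters, which is automatic if $a_1>a_2+a_3$. Deleting the first two letters of every 1-gap gives an $a'$-exact word.*

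(b) *If there is a circular $a'$-exact word, then there is a circular $a$-exact word. Its weights can be taken positive if those of the first word are.*

*Proof:* (a) A letter 2 lies in a 3-gap, so it has weight at most $a_3$. Likewise a letter 3 has weight at most $a_2$. A 1-gap with at most two letters thus has weight at most $a_2+a_3$, which proves the assertion about $a_1>a_2+a_3$.

Treat the 1-gaps one at a time. The current gap begins with $xyx$, where $\{x,y\}=\{2,3\}$. The middle letter is a closed $x$-gap, so the three weights have the form $h_1,a_x,h_3$. Replace these letters by a single $x$ of weight

$$h=h_1+h_3-a_y.$$

The weight of the 1-gap falls by $a_2+a_3$. If the gap had exactly three letters, then $h=a_1'\ge0$. If it had more, then $h_3=a_y$ and $h=h_1\ge0$.

One $x$-gap disappears, and the others are unchanged. Two $y$-gaps merge into one, whose weight is the sum of their weights minus $a_y$. This is at most $a_y$. If the merged gap is closed, then both old ones were, and equality holds. The conditions on 2-gaps and 3-gaps are thus preserved at every stage.

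(b) Again treat the 1-gaps one at a time. Let the current gap begin with a letter $x$ of weight $h$, and let $\{x,y\}=\{2,3\}$. In the $y$-gap containing this letter, let $P$ be the weight before it and $Q$ the weight after it, so that $P+h+Q=a_y$. Replace the letter by $xyx$, with weights $h+Q$, $a_x$, $P+h$. The $y$-gap splits into two, each of weight $a_y$. A new $x$-gap of weight $a_x$ appears, and the 1-gap gains weight $a_2+a_3$. ∎

Let $M_j$ be the linear map of $\mathbb R^3$ that replaces the $j$th coordinate by the sum of all three. For $a\in\mathcal R$, let $j_r$ be the coordinate reduced at stage $r$ and $a^{(r)}$ the resulting vector. Then $a=\Pi_ra^{(r)}$, where $\Pi_r=M_{j_1}\cdots M_{j_r}$.

The second lemma is the known convergence of the algorithm (see [3]). We include a short proof, which uses a seminorm in the manner of Avila and Delecroix [4].

**LEMMA 4.2:** *If $a\in\mathcal R$ and $u\in\Pi_r[0,\infty)^3$ for every $r$, then $u$ is a multiple of $a$.*

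*Proof:* Every index occurs infinitely often among the $j_r$. Otherwise some coordinate of $a^{(r)}$ would eventually be a positive constant, and the sum of the coordinates would fall by at least that constant at every stage.

Let $v_1,v_2,v_3$ be the columns of $\Pi_r$. Passing to $\Pi_{r+1}$ adds column $j=j_{r+1}$ to the other two. Hence $\min_i\|v_i\|_1\to\infty$.

Let $\phi$ be a linear functional with $\phi(a)=0$. Since $a$ is a positive combination of the columns, $0$ lies between the least and the greatest of the numbers $\phi(v_i)$. The next triple of values is obtained by replacing $\phi(v_j)$ with $0$ and then adding $\phi(v_j)$ to all three entries. The difference between the greatest and the least therefore does not increase, and $|\phi(v_i)|\le C$ for all $r$ and $i$. Writing $u=\sum c_iv_i$ with $c_i\ge0$, we obtain

$$|\phi(u)|\le C\sum_i c_i\le C\|u\|_1/\min_i\|v_i\|_1\longrightarrow0.$$

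So every functional that vanishes at $a$ vanishes at $u$. ∎

*Proof of Theorem 4.1:* (i) For a word $\omega$ of length $|\omega|$ with letter counts $N_1,N_2,N_3$, put

$$u(\omega)=(|\omega|-2N_1,\ |\omega|-2N_2,\ |\omega|-2N_3).$$

The coordinates sum to $|\omega|$. Each is at least $-1$, because adjacent letters differ.

Let $\omega$ be $a$-exact, and suppose for definiteness that $j_1=1$. The 1-gaps have length bounded in terms of $a$, since each of their interior letters has weight $a_2$ or $a_3$. Remove the initial and final 1-gaps, if present, and apply Lemma 4.1(a) unless nothing is left. We obtain an $a^{(1)}$-exact word $\omega'$ with letter counts $(N_1,N_2-N_1,N_3-N_1)+O(1)$. Equivalently,

$$u(\omega')=M_1^{-1}u(\omega)+O(1).$$

Repeating this $r$ times shows that all coordinates of $\Pi_r^{-1}u(\omega)$ are at least $-C_r$, where $C_r$ depends only on $a$ and $r$. Every limit point of $u(\omega)/|\omega|$, as $|\omega|\to\infty$, therefore lies in all the cones $\Pi_r[0,\infty)^3$. By Lemma 4.2 it equals $a/(a_1+a_2+a_3)$. Thus $N_i/|\omega|$ tends to the right side of (4.1), uniformly over $a$-exact words.

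By Theorem 3.1(i), an optimal itinerary is $a$-admissible. For each length, all its sufficiently late blocks of that length occur infinitely often, and so are $a$-exact. Cutting the itinerary into long blocks of equal length gives (4.1).

If the itinerary were eventually periodic, the frequencies would be rational, and $a$ would be proportional to an integer vector. The algorithm terminates on positive integer vectors, since each stage lowers the sum of the coordinates. This contradicts $a\in\mathcal R$.

(ii) The algorithm terminates at a positive vector $c$ in which no coordinate exceeds the sum of the other two. The circular word $123$ is $c$-exact, with weight $(c_1+c_2+c_3)/2-c_i$ on the letter $i$. Undo the stages of the algorithm by Lemma 4.1(b), permuting the letters as needed. This gives a circular $a$-exact word, whose periodic repetition is $a$-admissible. Theorem 3.1(ii) and Lemma 2.1 finish the proof. ∎

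*Remarks and Special Cases:*

1. Let $\theta=0.5436\ldots$ solve $\theta+\theta^2+\theta^3=1$. One stage of the algorithm takes $a=(\theta,\theta^2,\theta^3)$ to a permutation of $\theta a$, so $a\in\mathcal R$. Put $\alpha_i=1/(1-\exp(-\theta^i))$, and take the beta laws $H_i(s)=p_i(s/b_i)^{\alpha_i}$. For all lengths $b_i$ and positive probabilities $p_i$, every optimal plan visits direction $i$ with frequency $(1-\theta^i)/2$.

2. If the algorithm terminates with strict triangle inequalities, the distribution in (ii) can be an exact power law near each endpoint. In this case the periodic weights are at least some $\delta>0$, and $d_n=a_{i_n}$. Use these weights to define $L_n$, and put $R_i(s)=s^{\alpha_i-1}$ in (3.10).

   Suppose that before step $n$, the quantity $\ln\ln(1/\text{mass left})$ in each direction is within $\eta_n\le\delta/3$ of the corresponding $\ln L_\nu$. For large $A$, Lemma 3.1(b) again forces direction $i=i_n$. Parts (c) and (d) give $s_n^{\alpha_i-1}\le V\le Cs_n^{\alpha_i-1}\ln(1/s_n)$, so
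$$\ln\ln(1/w_n)=\ln\ln(1/V)+a_i+O(L_n^{-1/2}),$$
with constants independent of $A$. We may thus take $\eta_1=0$ and $\eta_{n+1}=\eta_n+O(L_n^{-1/2})$. These numbers stay below $\delta/3$ when $A$ is large.

3. For $k\ge4$, Theorem 3.1 reduces the existence of periodic optimal itineraries to a question about weighted words. We have not determined the analogue of $\mathcal R$.

## 5. An Example with Polynomial Densities

For $a\notin\mathcal R$, Theorem 4.1 provides a periodic itinerary for some distribution. Other distributions with the same exponents may have none, even very simple ones.

**THEOREM 5.1:** *Let $k=3$. Suppose that direction $i$ has probability $p_i>0$ and conditional density $(i+1)(1-t)^i$ on $(0,1)$. If $p_1>27\max\{p_2,p_3\}$, then optimal plans exist, and each of them visits the three directions with limiting frequencies*

$$\frac14,\qquad\frac{\ln(8/3)}{\ln16},\qquad\frac{\ln3}{\ln16}. \tag{5.1}$$

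*In particular, no optimal itinerary is eventually periodic.*

Here $H_i(s)=p_is^{i+1}$ and $a=(\ln2,\ln\frac32,\ln\frac43)$. Thus $a_1=a_2+a_3$, and $a_2/a_3$ is irrational. The exponents alone permit a cyclic itinerary, with equality in (3.12). The next lemma excludes it by examining the constants.

**LEMMA 5.1:** *Under the assumptions of Theorem 5.1, an optimal itinerary has only finitely many 1-gaps with fewer than three letters.*

*Proof:* A block $1x1$ is not $a$-exact, since $x$ has weight at most $\max\{a_2,a_3\}<a_1$. Suppose then that $1xy1$, with $\{x,y\}=\{2,3\}$, occupies positions $n,\dots,n+3$ for infinitely many $n$. Pass to a subsequence on which the letters in positions $n-1,\dots,n+4$ are fixed and their weights (3.3) converge. All limits below are taken along it.

The limiting weights of $x$ and $y$ are at most $a_y$ and $a_x$ respectively, and they sum to $a_1$. They therefore equal $a_y$ and $a_x$, and both letters 1 have limiting weight zero. Neither of these letters 1 can then be a closed gap by itself. Hence positions $n-1,\dots,n+4$ read

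$$y\ 1\ x\ y\ 1\ x. \tag{5.2}$$

Since $g_{n+1}\to a_y>0$, we have $W_{n+1}/W_n\to0$, that is, $q_{n+1}\sim W_n$. The step lengths tend to 1, so Lemma 3.1(a) gives

$$W_{n-1}=W_n+q_n\ge(2+o(1))W_n. \tag{5.3}$$

Each $t_m$ lies strictly between the neighbouring turning points in its direction $i=i_m$. Differentiating the cost with respect to $t_m$ gives the usual stationarity condition

$$W_m=(i+1)p_is_m^i\,(t_m+\dots+t_{m^+-1}).$$

For $m=n-1,n,n+1$ we have $m^+=m+3$ by (5.2), so the last factor tends to 3. For these $m$,

$$w_m\sim\kappa_iW_m^{\beta_i},\qquad\beta_i=1+\frac1i,\qquad\kappa_i=p_i^{-1/i}\,(3i+3)^{-\beta_i}. \tag{5.4}$$

Direction $y$ is not visited at steps $n$ and $n+1$, so $W_{n+1}\ge w_{n-1}$. As $\beta_x\beta_y=2$, (5.4) yields

$$w_{n+1}\ge(1+o(1))\,\kappa_x\kappa_y^{\beta_x}W_{n-1}^2,\qquad w_n\sim\kappa_1W_n^2.$$

With (5.3) we obtain

$$\limsup\frac{w_n}{w_{n+1}}\le\frac{\kappa_1}{4\kappa_x\kappa_y^{\beta_x}}=\begin{cases}27\,p_2^{1/2}p_3^{1/2}/p_1&\text{if }x=2,\\[2pt]81\cdot12^{-2/3}\,p_2^{2/3}p_3^{1/3}/p_1&\text{if }x=3.\end{cases} \tag{5.5}$$

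Both values are less than 1.

On the other hand, Lemma 3.1(b) and (c) give $w_{n+4}=o(q_{n+4})$. Since $w_{n+1}=q_{n+4}+w_{n+4}$, it follows that $q_{n+4}\sim w_{n+1}$. By Lemma 3.1(a),

$$w_n\ge q_{n+3}\ge(1+o(1))\,q_{n+4}=(1+o(1))\,w_{n+1},$$

which contradicts (5.5). ∎

*Proof of Theorem 5.1:* Optimal plans exist by Lemma 2.1. Fix one, and let $\omega$ be a long block that occurs infinitely often in its itinerary. After removing a bounded number of letters, we may assume that $\omega$ begins and ends with 1. It is $a$-exact, and by Lemma 5.1 each of its 1-gaps has at least three letters. Lemma 4.1(a) turns it into a $(0,a_2,a_3)$-exact word $\omega'$. Let $N_i$ and $N_i'$ be the letter counts of the two words, and let $G$ be the total weight of $\omega'$.

In $\omega'$ the letters 2 and 3 have weight zero. Each 1-gap thus has at most two letters, since the middle letter of $xyx$ would have weight $a_x$. Place each letter at the point of $[0,G]$ given by the total weight preceding it. The letters 2 then form an arithmetic progression with difference $a_2$, and the letters 3 form one with difference $a_3$. The bounds on the initial and final gaps give

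$$N_2'=G/a_2+O(1),\qquad N_3'=G/a_3+O(1).$$

Distinct 1-gaps with two letters give distinct common points of the two progressions. Since $a_2/a_3$ is irrational, there is at most one such gap. Hence $N_1'=N_2'+N_3'+O(1)$.

Finally, $N_1=N_1'$, and $N_i=N_i'+N_1-1$ for $i=2,3$. Therefore

$$(N_1,N_2,N_3)=\frac{G}{a_2a_3}\,(a_1,\ a_1+a_3,\ a_1+a_2)+O(1),$$

uniformly in $\omega$. The vector in parentheses is $(\ln2,\ln\frac83,\ln3)$, and its coordinates sum to $\ln16$. Cutting the itinerary into long blocks, as in the proof of Theorem 4.1, gives (5.1). The third frequency is irrational, so the itinerary is not eventually periodic. ∎

The restriction on the probabilities is used only in (5.5). We do not know whether it can be removed.

## References

[1] S. Alpern and T. Lidbetter, *Search and delivery man problems: when are depth-first paths optimal?*, arXiv:1910.13178.

[2] P. Arnoux and G. Rauzy, *Représentation géométrique de suites de complexité $2n+1$*, Bull. Soc. Math. France **119** (1991), 199–215.

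[3] P. Arnoux and Š. Starosta, *The Rauzy gasket*, in *Further Developments in Fractals and Related Fields*, Birkhäuser/Springer, New York, 2013, pp. 1–23.

[4] A. Avila and V. Delecroix, *Some monoids of Pisot matrices*, arXiv:1506.03692.

[5] A. Avila, P. Hubert and A. Skripchenko, *On the Hausdorff dimension of the Rauzy gasket*, Bull. Soc. Math. France **144** (2016), 539–568.

[6] Y. Baryshnikov and V. Zharnitsky, *Search on the brink of chaos*, Nonlinearity **25** (2012), 3023–3047.

[7] V. Baston and A. Beck, *Generalizations in the linear search problem*, Isr. J. Math. **90** (1995), 301–323.

[8] A. Beck, *On the linear search problem*, Isr. J. Math. **2** (1964), 221–228.

[9] A. Beck, *More on the linear search problem*, Isr. J. Math. **3** (1965), 61–70.

[10] A. Beck and M. Beck, *Son of the linear search problem*, Isr. J. Math. **48** (1984), 109–122.

[11] R. Bellman, *Problem 63-9, An optimal search*, SIAM Rev. **5** (1963), 274.

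[12] I. Dynnikov, P. Hubert and A. Skripchenko, *Dynamical systems around the Rauzy gasket and their ergodic properties*, arXiv:2011.15043.

[13] F. Fernandes and B. Pires, *A switched server system semi-conjugate to a minimal interval exchange*, arXiv:1903.00806.

[14] S. Gal, *Minimax solutions for linear search problems*, SIAM J. Appl. Math. **27** (1974), 17–30.

[15] R. Gutiérrez-Romo and C. Matheus, *Lower bounds on the dimension of the Rauzy gasket*, Bull. Soc. Math. France **148** (2020), 321–327.

[16] R. A. Heinonen, *Asymptotics of solutions to the linear search problem*, arXiv:2602.20991.

[17] M.-Y. Kao, Y. Ma, M. Sipser and Y. Yin, *Optimal constructions of hybrid algorithms*, J. Algorithms **29** (1998), 142–164.

[18] O. Kella, *Star search — a different show*, Isr. J. Math. **81** (1993), 145–159.

[19] Y. Ma and Y. L. Yin, *On the cyclic assumption of the cow-path search algorithm*, arXiv:2610.10253.
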